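# BOUNDS ON THE ACCUMULATED LOSS OF SEARCH BY BLACK-BOX SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider optimization over a finite set by repeated calls to a subset selection operator. The operator receives at most $N$ solutions and keeps $b<N$ of them, one of which is within $\delta$ of the best it received. In the convergence theorem of Zheng and Allen (2007), these tolerances add up over the generations. We study the least worst-case loss of a search that sees only the operator's answers, may store any number of solutions, and finally returns $b$ of them. This loss is bounded independently of the size of the search space. It equals $2\delta$ when $N\ge5b^2$. For fixed $\varepsilon>0$ and large $b$, it equals $3\delta$ when $b(2+\ln b)\le N\le(1/4-\varepsilon)b^2$. Hence the population needed to match the accuracy of pairwise comparisons has order exactly $b^2$. When $N=b+1$, the loss is between orders $\delta\log b$ and $\delta\log^2b$. For fixed $N$ and $b$ and independent runs of the operator, one additional $\delta$ reduces the expected number of calls to linear in the size of the search space.

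## 1 INTRODUCTION

Population based methods for simulation optimization reduce a large problem to many small selection problems. Each selection may lose a little of the best objective value found so far. This paper asks how much of that loss must accumulate when nothing is known about the selection procedure except its indifference zone guarantee.

### 1.1 Successive Subset Selections

Zheng and Allen (2007) proposed an elitist genetic algorithm that copies $b$ of the $N$ solutions in generation $t$ to the next generation. With probability at least $P_t$, some copied solution is within $\delta_t$ of the best in that generation. For binomial systems they supplied a generalized Levin-Robbins procedure for this step. Their Theorem 1 uses the procedure only through its guarantee, and gives long run loss at most $\Delta=\sum_t\delta_t$ with probability at least $P^*=\prod_tP_t$. In a run of $T$ generations, some tolerance is therefore at most $\Delta/T$.

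A single chain of selections can lose the whole sum. For example, let $N\ge2b$ and let every newcomer be exactly $\delta_t$ worse than the best elite solution. The operator may then keep only newcomers. What remains to be determined is how much better the same operator can do when its calls are arranged differently.

### 1.2 Imprecise Comparisons

The case $N=2$, $b=1$ is the imprecise comparison model of Ajtai et al. (2016). They showed that the least guaranteed loss is $2\delta$. The upper bound corresponds to the theorem of Landau (1953) that every tournament has a king, a vertex that reaches all others in two steps. Acharya et al. (2018) attained $2\delta$ with a linear expected number of comparisons when the answers are fixed in advance. Further work on kings, such as Lachish, Reidl, and Trehan (2022) and Ismaili Alaoui, Lachish, and Mande (2026), also concerns pairwise tournaments.

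For $b\ge2$, the operator returns what Ajtai et al. call a 1-max-set. Such an operator cannot simulate pairwise comparisons, because it may keep two given solutions whenever it sees them. To our knowledge, the least loss has not been studied in this case. We show that the value $2\delta$ does not carry over in general, and neither does any other universal multiple of $\delta$.

### 1.3 The Model and Results

Fix integers $1\le b<N$ and $\delta>0$, and put $d=N-b$. Let $X$ be a finite set of solutions with unknown real values $v(x)$. A *rule* $f$ assigns to every $S\subseteq X$ with $|S|\le N$ a subset $f(S)\subseteq S$ of size $\min(b,|S|)$. The answer for a nonempty $S$ is *valid* if
$$\max_{f(S)}v\ \ge\ \max_S v-\delta .$$

A *search* sees only answers of $f$. It may store solutions and make as many calls as it wishes. It returns a nonempty set $K$ with $|K|\le b$, whose *loss* is $\max_Xv-\max_Kv$. A smaller output size would permit no guarantee, since a rule may never discard any of $b$ particular solutions.

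Let $\rho(N,b)\,\delta$ be the least loss that can be guaranteed for every $X$, every $v$, and every rule whose answers are all valid. Table 1 lists the results. Here $\log^*$ is the iterated logarithm.

Table 1: Bounds on the least loss. "Large $b$" means $b\ge b_0(\varepsilon)$ for fixed $\varepsilon>0$.

| Population size | $\rho(N,b)$ | Theorems |
|---|---|---|
| $N\ge5b^2$, or $N\ge(2+\varepsilon)b^2$ with large $b$ | $2$ | 1 |
| $N\le(1/4-\varepsilon)b^2$ with large $b$ | at least $3$ | 3 |
| $b(2+\ln b)\le N\le(1/4-\varepsilon)b^2$ with large $b$ | $3$ | 1, 3 |
| $N\ge10b$ with $b\le10^5$ | at most $3$ | 1 |
| any $N>b$ | $O(1+\log^*b+\log^2(N/d))$ | 2 |
| $N/d\to\infty$ | at least $(1-o(1))\log_2(N/d)$ | 4 |

The lower bounds limit every analysis that relies only on the operator's guarantee. They hold for deterministic searches, and for randomized searches whose confidence level is sufficiently close to one, depending on $N$ and $b$. They do not restrict methods that inspect the simulation outputs or use special properties of a particular operator.

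Section 2 gives a combinatorial description of $\rho$ and proves the upper bounds. Section 3 constructs the examples for the lower bounds. Section 4 treats operators that can fail, and Section 5 lists the remaining gaps.

## 2 UPPER BOUNDS

### 2.1 Covering Maps

An *$(N,b)$ covering map* on $X$ is a map $\Phi$ from subsets of $X$ to subsets of $X$ with two properties:

1. $A\subseteq\Phi(A)\subseteq\Phi(A')$ whenever $A\subseteq A'$.
2. Every $S$ with $|S|\le N$ has a subset $K$ with $|K|\le b$ and $S\subseteq\Phi(K)$.

The *radius* of a set $K$ is the least $r\ge0$ with $\Phi^r(K)=X$, or infinity if there is none. Every rule defines a covering map
$$\Phi_f(A)=A\cup\bigcup\{S:\ |S|\le N,\ f(S)\subseteq A\}.$$

**Lemma 1** *The number $\rho(N,b)$ is the supremum, over all $(N,b)$ covering maps on finite sets, of the least radius of a set of at most $b$ elements.*

*Proof.* If all answers of $f$ are valid, an application of $\Phi_f$ raises the largest value in a nonempty set by at most $\delta$. Thus a set of radius $r$ has loss at most $r\delta$. A search can make all possible calls and return a set of least radius.

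Conversely, let $\Phi$ be a covering map under which every set of at most $b$ elements has radius at least $r$. Define $f(S)$ by enlarging the subset in property 2, within $S$, to size $\min(b,|S|)$. Then $\Phi_f(A)\subseteq\Phi(A)$ for all $A$, so the same radius bound holds for $\Phi_f$.

Let $K$ be the output of a search that receives the answers of $f$. Put
$$\ell(x)=\inf\{i:x\in\Phi_f^i(K)\},\qquad v(x)=\delta\min(r,\ell(x)).$$
Since $\max_S\ell\le1+\max_{f(S)}\ell$, all answers are valid for $v$. The loss of $K$ is $r\delta$. $\square$

A randomized search that receives these answers returns some set $K$ with probability at least $2^{-|X|}$. Applying the construction to that $K$ gives the same lower bound at every confidence level above $1-2^{-|X|}$. If $r\delta\le1$, the constructed values are possible success probabilities.

**Lemma 2** *$\rho(N+1,b)\le\rho(N,b)\le\rho(N+1,b+1)$, and $\rho(N,b)\ge2$.*

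*Proof.* The first inequality is immediate. For the second, add a new element $w$ to $X$ and define $\Phi'(A)=A\cup\Phi(A\cap X)$. To cover a nonempty set of at most $N+1$ elements, keep one of them, choosing $w$ if it is present, and cover the rest using $\Phi$. Hence $\Phi'$ is an $(N+1,b+1)$ covering map. Every set of finite radius contains $w$, which leaves $b$ places for elements of $X$.

It now suffices to prove the last claim for $b=1$. On the integers modulo $N+1$, let $\Phi(A)=\bigcup_{y\in A}(X\setminus\{y+1\})$. Every nonempty proper subset $S$ contains some $y$ with $y+1\notin S$, so $\Phi$ is an $(N,1)$ covering map. No singleton has radius below 2. $\square$

For the rest of this section, $\Phi$ is a fixed $(N,b)$ covering map.

### 2.2 Small Elite Subsets

The next lemma applies the sample compression argument of Littlestone and Warmuth (1986) to random sets of solutions.

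**Lemma 3** *Let $a$ be a positive integer with $n=\lfloor N/a\rfloor>b$. For every distribution $\pi$ on nonempty sets of at most $a$ elements, some nonempty $K$ with $|K|\le b$ satisfies*
$$\pi\{B:B\subseteq\Phi(K)\}\ \ge\ \binom Nb^{-1/(n-b)}.$$

*Proof.* Let $p$ be the maximum of the left side over such $K$. Draw $B_1,\dots,B_n$ independently from $\pi$, and write each as a list of length $a$, repeating elements if necessary. By property 2, some $b$ of these $na\le N$ positions hold a set $K$ with $B_i\subseteq\Phi(K)$ for all $i$.

For a fixed choice of $b$ positions, at least $n-b$ lists contain none of them. These lists are independent of the chosen elements, so the choice succeeds with probability at most $p^{n-b}$. A union bound gives $1\le\binom Nbp^{n-b}$. $\square$

Define
$$\eta=1-\binom Nb^{-1/d}\ \le\ \frac1d\ln\binom Nb .$$

**Lemma 4** *There is a distribution $\nu$ on nonempty sets of at most $b$ elements such that $\nu\{B:x\notin\Phi(B)\}\le\eta$ for every $x\in X$. Any set $A$ with $\nu\{B:B\subseteq\Phi(A)\}>\eta$ has radius at most 2.*

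*Proof.* Lemma 3 with $a=1$ shows that, for every distribution on $X$, some $\Phi(B)$ with $1\le|B|\le b$ has probability at least $1-\eta$. The minimax theorem for finite zero-sum games gives $\nu$. For the second claim, fix $x$. Comparing the two probabilities shows that some $B$ satisfies both $B\subseteq\Phi(A)$ and $x\in\Phi(B)$. Hence $x\in\Phi^2(A)$. $\square$

**Theorem 1** *Let $n=\lfloor N/b\rfloor$.*

*(a) If $n>b$ and $\binom Nb^{-1/(n-b)}>\eta$, then $\rho(N,b)=2$. Moreover, $\rho(N,b)=2$ whenever $N\ge5b^2$, and whenever $N\ge(2+\varepsilon)b^2$ with $\varepsilon>0$ and $b\ge b_0(\varepsilon)$.*

*(b) If $b\eta^n<1-\eta$, then $\rho(N,b)\le3$. This condition holds if $N\ge10b$ and either $b\le10^5$ or $N\ge b(2+\ln b)$.*

*Proof.* (a) Apply Lemma 3 with $a=b$ and $\pi=\nu$. By Lemma 4, the resulting set has radius at most 2. Lemma 2 gives equality.

By monotonicity, the two special cases need checking only at their smallest $N$. Let $N=5b^2$. For $b=1$ the condition is $5^{-1/4}>1/2$, which holds. For $b\ge2$ put $y=5eb$, so that $\binom Nb\le y^b$. It suffices that $y^{-1/4}>(\ln y)/(5b-1)$, or equivalently
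$$y^{-3/4}\ln y<(5b-1)/y .$$
At $b=2$ the left side is below $0.28$ and the right side is above $0.33$. As $b$ grows, the left side decreases and the right side increases.

For $N=\lceil(2+\varepsilon)b^2\rceil$ we have $\ln\binom Nb\le(1+o(1))b\ln b$. Hence
$$\binom Nb^{-1/(n-b)}\ge b^{-1/(1+\varepsilon)-o(1)},\qquad \eta=O\!\left(\frac{\ln b}{b}\right),$$
and the condition holds for large $b$.

(b) Let $A$ be the union of $n$ independent draws from $\nu$. Each $x$ lies outside $\Phi(A)$ with probability at most $\eta^n$. A further independent draw $B$ therefore satisfies $B\subseteq\Phi(A)$ with probability at least $1-b\eta^n>\eta$. By Lemma 4, some outcome $A$ has radius at most 2. Since $|A|\le N$, property 2 gives a set of at most $b$ elements with radius at most 3.

Now put $y=N/b$. The inequality $\binom Nb\le(N/b)^b(N/d)^d$ gives
$$1-\eta\ \ge\ y^{-1/(y-1)}(1-1/y).$$
The right side increases with $y$ and exceeds $0.6968$ at $y=10$. If $b\le10^5$, then $b\eta^n\le10^5(0.3032)^{10}<0.66$. If $N\ge b(2+\ln b)$, then $b\eta^n\le be^{-n}\le1/e$. Both bounds are below $1-\eta$. $\square$

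### 2.3 Elite Subsets of Any Size

Property 2 implies that, for every set $A$,
$$|\{x\in A:x\notin\Phi(A\setminus\{x\})\}|\le b. \tag{1}$$
Indeed, $b+1$ such elements would form a set that no proper subset covers. The following lemma uses (1) to remove many elements in one step.

**Lemma 5** *Let $r=\lfloor\log_2(N/d)\rfloor+2$, and let $|Y|=b+k$ with $k\ge d$. There is $Y'\subseteq Y$ with $Y\subseteq\Phi(Y')$ and $|Y'|\le|Y|-k/(4r)$.*

*Proof.* For $A\subseteq Y$ define
$$C(A)=\{x\in Y\setminus A:\ x\in\Phi(Y\setminus(A\cup\{x\}))\}.$$
This set shrinks as $A$ grows, and (1) gives $|C(A)|\ge k-|A|$.

Put $t=\lfloor k/(2r)\rfloor$ and start with $A=\emptyset$. While some $R\subseteq Y$ with $|R|\le t$ satisfies $|C(A\cup R)|\le|C(A)|/2$, add $R$ to $A$. This cannot happen $r$ times. Otherwise $|A|\le k/2$ and, since $2^r>2N/d\ge2|Y|/k$,
$$k/2\le|C(A)|\le2^{-r}|Y|<k/2 .$$

The final $A$ thus has $|C(A)|\ge k/2>t$. Draw a set $R$ of $t+1$ elements from $C(A)$, uniformly without replacement. Mark $x\in R$ if $x\in C(A\cup(R\setminus\{x\}))$. Given the other $t$ elements, each draw is marked with probability greater than $1/2$, by the stopping condition. So some $R$ has at least $(t+1)/2\ge k/(4r)$ marked elements. All of them lie in $\Phi(Y\setminus(A\cup R))$, and deleting them from $Y$ gives $Y'$. $\square$

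The first part of the next proof adapts the greedy argument of Chvátal and Lovász (1974) for digraphs. The second starts with the symmetry argument behind the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

**Theorem 2** *There is an absolute constant $C_0$ such that, for all $1\le b<N$,*
$$\rho(N,b)\le\min\left\{b+1,\ C_0\left(1+\log^*b+\log^2(N/d)\right)\right\}.$$

*Proof.* We prove the first bound by induction on $b\ge0$. We assume only property 1 and that every set $S$ of size $b+1$ has a member $x\in\Phi(S\setminus\{x\})$. For $b=0$ this says $\Phi(\emptyset)=X$.

For $b\ge1$, choose $y_i\notin\Phi(\{y_1,\dots,y_{i-1}\})$ successively until the chosen set $Y$ has $\Phi(Y)=X$. If $Y$ is empty, we are done. Otherwise let $y$ be its last element. Since $y\notin\Phi(Y\setminus\{y\})$, the map
$$A\mapsto\Phi(A\cup\{y\})\cap(Y\setminus\{y\})$$
on subsets of $Y\setminus\{y\}$ satisfies the assumptions with $b-1$ in place of $b$. It has a set $K$ of size at most $b-1$ and radius at most $b$. Then $\Phi^b(K\cup\{y\})\supseteq Y$, so $K\cup\{y\}$ has radius at most $b+1$.

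For the second bound, draw $2b+1$ independent elements from any distribution on $X$. By (1) and symmetry, the last lies outside the image under $\Phi$ of the others with probability at most $b/(2b+1)$. The minimax theorem therefore gives a distribution $\nu'$ on sets of at most $2b$ elements with $\nu'\{B:x\notin\Phi(B)\}<1/2$ for every $x$. If $A$ is the union of $j$ independent draws from $\nu'$, then
$$P\{x\notin\Phi(A)\}\le2^{-j}\quad\text{for every }x. \tag{2}$$

We construct a small set in three stages. First take $j=\lceil\log_2(4b)\rceil$. By (2), some $A$ has $\nu'\{B:B\subseteq\Phi(A)\}\ge1/2$. As in Lemma 4, its radius is at most 2. Its size is at most $2bj$.

Second, suppose the current set $Y$ has size $yb$ with $y>16$. With $j=\lceil\log_2y\rceil$, inequality (2) gives a set $A$ with $|Y\setminus\Phi(A)|\le b$. Replace $Y$ by $A\cup(Y\setminus\Phi(A))$. The radius rises by at most one, and the size becomes at most $(2\log_2y+3)b$. After $O(1+\log^*b)$ replacements, the size is at most $16b$.

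Third, apply Lemma 5 while the size exceeds $N$. Each application raises the radius by at most one and multiplies the excess over $b$ by at most $1-1/(4r)$. There are at most $1+4r\ln(15N/d)$ applications. One final use of property 2 reduces the size to at most $b$. $\square$

## 3 LOWER BOUNDS

Both constructions use tournaments in which every small set of vertices is beaten by a common vertex. The following is a quantitative form of the random construction of Erdős (1963).

**Lemma 6** *For every integer $u\ge1$, there is a tournament on $m=256u^22^u$ vertices such that, for every set $A$ of at most $u$ vertices, at least $m2^{-|A|-1}$ vertices outside $A$ beat every member of $A$.*

*Proof.* Orient the edges independently and uniformly. For nonempty $A$, the count is binomial with mean $\mu\ge\frac34m2^{-|A|}\ge192u^2$. By Chernoff's inequality, it is below $2\mu/3$ with probability at most $e^{-\mu/18}\le e^{-10u^2}$. There are at most $m^u\le e^{7u^2}$ such sets $A$, so a union bound completes the proof. $\square$

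### 3.1 A Quadratic Population Is Necessary for Loss $2\delta$

We assign to each set $K$ of size $b$ a target solution, and prevent $K$ from covering anything that could cover this target. The difficulty is to retain property 2. For a population close to $b$ in size, a deterministic placement of the targets does this. For a larger population, there are enough choices of $K$ that one has a harmless target.

Fix $0<c<1/4$ and let $b\to\infty$. Put
$$N=\lfloor cb^2\rfloor,\qquad L=\log_2b,\qquad q=3\lfloor b/(6L)\rfloor,$$
and let $t$ be the least integer with $2^t>N/q$. Then
$$t=(1+o(1))L,\qquad qt=(1/2+o(1))b,\qquad q=o(b). \tag{3}$$

Let $X$ consist of disjoint copies $X_1,\dots,X_q$ of the tournament in Lemma 6 with $u=N$. There are no arcs between copies. Divide the copies into three equal groups $G_0,G_1,G_2$, with group indices read modulo 3. Write $\Gamma(A)$ for $A$ together with all vertices beaten by a member of $A$.

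For each $K\subseteq X$ with $|K|=b$, choose a copy $X_{j(K)}$ as follows.

**(R1)** If some copy contains at most $t$ elements of $K$, choose the first such copy.

**(R2)** Otherwise, let $G_h$ be the *heaviest* group of $K$, meaning the group containing the most elements of $K$, with ties resolved by least index. Choose the first copy in $G_{h+1}$.

Choose the target $z(K)$ uniformly from $X_{j(K)}\setminus\Gamma(K)$, independently for different $K$. This set is nonempty by Lemma 6. Say that $K$ *serves* $S$ if
$$K\subseteq S\subseteq\Gamma(K)\quad\text{and}\quad z(K)\notin\Gamma(S).$$

**Lemma 7** *For all sufficiently large $b$, the targets can be chosen so that every $S$ with $b<|S|\le N$ is served by some $K$.*

*Proof.* Fix $S$. Write $|S|=b+k$, $S_i=S\cap X_i$ and $s_i=|S_i|$.

We first find a small core $A\subseteq S$ with $S\subseteq\Gamma(A)$. Every tournament has a vertex that beats at least half of the others. Pick such a vertex in $S_i$, delete it and the vertices it beats, and repeat. After at most $t$ picks, at most $s_i2^{-t}$ vertices remain. Take the picked and the remaining vertices, and add others from $S_i$ if necessary. This gives $A_i\subseteq S_i\subseteq\Gamma(A_i)$ with
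$$\min(s_i,t+1)\le|A_i|\le t+1+s_i2^{-t}.$$
Let $A=\bigcup_iA_i$. Since $\sum_is_i2^{-t}<q$, equation (3) shows for large $b$ that $|A|\le q(t+2)<b$. Also, each group contains at most $q(t+1)/3+q\le b/5$ elements of $A$.

Note that a set $K$ of size $b$ with $A\subseteq K\subseteq S$ and $S_{j(K)}\subseteq K$ serves $S$, whichever target was drawn. We distinguish three cases.

*Case 1: some $s_i\le t$.* Take any $K$ of size $b$ with $A\subseteq K\subseteq S$. The copies with at most $t$ elements of $K$ are exactly those with $s_i\le t$, and there $A_i=S_i$. By (R1), $K$ serves $S$.

*Case 2: all $s_i>t$ and $k\le b/20$.* Rule (R2) applies to every $K\supseteq A$ of size $b$. Any group with at least $b/4$ elements of $S$ has at least $k$ elements of $S\setminus A$. Let $G_h$ be the heaviest group of $S$.

If $G_{h+2}$ has at least $b/4$ elements of $S$, form $K$ by deleting from $S$ any $k$ elements of $S\setminus A$ in that group. The heaviest group is still $G_h$. The chosen copy lies in $G_{h+1}$, where nothing was deleted.

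Otherwise delete $k$ elements of $S\setminus A$ in $G_h$. That group retains more than $b/3-b/20>b/4$ elements, so the heaviest group of $K$ is $G_h$ or $G_{h+1}$. The chosen copy lies in $G_{h+1}$ or $G_{h+2}$, where nothing was deleted. In both situations $K$ serves $S$.

*Case 3: all $s_i>t$ and $k>b/20$.* Let $j$ minimize $s_j$. Then $s_j\le(b+k)/q$. In particular $s_j<2^t$, and $s_j\le k/2$ for large $b$. The greedy picks leave no vertex of $S_j$ remaining. We may therefore replace $A_j$ by a subset of $S_j$ with exactly $t$ elements that still satisfies $S_j\subseteq\Gamma(A_j)$. For the modified core, put
$$a=b-|A|\ \ge\ a_0:=b-q(t+2)=(1/2+o(1))b .$$

The set $S\setminus(A\cup X_j)$ has $a+k-(s_j-t)\ge a+k/2$ elements. Adding any $a$ of them to $A$ gives a set $K$ of size $b$ with $S\subseteq\Gamma(K)$. It has exactly $t$ elements in $X_j$ and more in every other copy, so $j(K)=j$. The number of these sets is at least
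$$\left(1+\frac k{2a}\right)^a\ \ge\ \left(1+\frac k{2b}\right)^{a_0}.$$
By Lemma 6, each serves $S$ with probability at least $|X_j\setminus\Gamma(S)|/|X_j|\ge2^{-s_j-1}$. These events are independent. Thus $S$ is unserved with probability at most $\exp(-2^{g(k)})$, where
$$g(k)=a_0\log_2\left(1+\frac k{2b}\right)-\frac{b+k}q-1 .$$
The function $g$ is concave, and
$$g(b/20)=\left(\tfrac12\log_2\tfrac{41}{40}+o(1)\right)b,\qquad g(N)=\left(\tfrac12-2c+o(1)\right)bL .$$
Because $c<1/4$, it follows for large $b$ that $g(k)\ge b/100$ throughout $[b/20,N]$.

Only Case 3 depends on the targets. There are at most $|X|^N=\exp(O(b^4))$ sets $S$, and each is unserved with probability at most $\exp(-2^{b/100})$. The probability that any is unserved tends to zero. $\square$

**Theorem 3** *For every $0<c<1/4$ there is $b_0$ such that $\rho(N,b)\ge3$ whenever $b\ge b_0$ and $b<N\le cb^2$.*

*Proof.* By Lemma 2, we may take $N=\lfloor cb^2\rfloor$. Fix targets as in Lemma 7. Let $I(z)$ consist of $z$ and the vertices that beat it, so that $z\in\Gamma(A)$ exactly when $A$ meets $I(z)$. Define
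$$\Phi(A)=A\ \cup\bigcup_{K\subseteq A,\ |K|=b}\big(\Gamma(K)\setminus I(z(K))\big).$$
Property 1 is clear. If $K$ serves $S$, then $S\subseteq\Phi(K)$. Sets of at most $b$ elements cover themselves, so property 2 holds.

For every $K$ of size $b$, the set $\Phi(K)$ is disjoint from $I(z(K))$. Since $\Phi^2(K)\subseteq\Gamma(\Phi(K))$, we get $z(K)\notin\Phi^2(K)$. Thus $K$ and all its subsets have radius at least 3. $\square$

By Theorems 1 and 3, the least $N$ with $\rho(N,b)=2$ lies between $(1/4-o(1))b^2$ and $(2+o(1))b^2$.

### 3.2 Operators That Discard Few Solutions

**Theorem 4** *If $u\ge1$ is an integer and $b\ge256\,d\,(u+1)u^22^u$, then $\rho(b+d,b)\ge u+1$. Consequently, $\rho(N,b)\ge(1-o(1))\log_2(N/d)$ as $N/d\to\infty$.*

*Proof.* Let $X$ consist of $q=(d-1)(u+1)+1$ copies of the tournament on $m$ vertices in Lemma 6. Put $b'=qm-(qu+1)$, so that $1\le b'\le b$. Let $\Phi(A)$ consist of $A$ and every $x\notin A$ that beats all other vertices of its own copy outside $A$. This map has property 1.

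Each application of $\Phi$ adds at most one vertex per copy. A set of size at most $b'$ omits at least $qu+1$ vertices, and hence at least $u+1$ from some copy. Its radius is therefore at least $u+1$.

To check property 2, let $|S|=b'+k$ with $1\le k\le d$. The number of vertices omitted by $S$ is less than
$$qu+1=(q-d+1)(u+1).$$
So at least $d$ copies have at most $u$ omitted vertices each. In each of $k$ such copies, Lemma 6 provides a vertex of $S$ that beats all the omitted ones. Deleting these $k$ vertices leaves a set $K$ of size $b'$ with $S\subseteq\Phi(K)$.

Thus $\rho(b'+d,b')\ge u+1$, and Lemma 2 extends this to $(b+d,b)$. The largest admissible $u$ is $(1-o(1))\log_2(N/d)$. $\square$

## 4 APPLICATION TO SIMULATED SYSTEMS

In simulation, answers are valid only with high probability. Suppose that each call is an independent run of a fixed procedure that terminates almost surely and gives a valid answer with probability at least $1-\alpha$. This is the form of guarantee that Zheng and Allen (2007) state for their binomial procedure. Let $M=|X|\ge2$.

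Making every call once gives loss at most $\rho(N,b)\delta$ with probability at least $1-\alpha M^N$. The following method needs far fewer calls when $M$ is large. Like the randomized pairwise methods of Ajtai et al. (2016) and Acharya et al. (2018), it saves a small archive for a final exhaustive comparison. No call is repeated; a stored answer is used instead.

**Initialize** $Z\leftarrow X$ and $Y\leftarrow\emptyset$.

**While** $|Z|\ge N$: move a uniformly random set $R$ of $N-1$ solutions from $Z$ to $Y$. Then delete from $Z$ each $x$ with $x\notin f(R\cup\{x\})$.

**On Termination** Add $Z$ to $Y$ and call the operator on all subsets of $Y$ of size at most $N$. Return a set of at most $b$ solutions of least radius for the rule restricted to $Y$.

**Theorem 5** *Under these assumptions, the expected number of calls is at most*
$$T=NM/d+C_{N,b}(\ln M)^N,$$
*where $C_{N,b}$ depends only on $N$ and $b$. With probability at least $1-\alpha T$, the loss is at most $(\rho(N,b)+1)\delta$.*

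*Proof.* We may draw the answers for all sets independently in advance. Condition on them. In any round, if $x$ is uniform in the remaining set $Z$, then $x$ is uniform within $R\cup\{x\}$ given that union. It therefore survives with probability $b/N$.

Let $Z_i$ be the set remaining after $i$ rounds, taken to be empty if there are fewer than $i$ rounds. Then $E|Z_i|\le M(b/N)^i$. Summing over $i$ bounds the expected number of calls in the loop by $NM/d$. The number $\tau$ of rounds satisfies $P\{\tau>i\}\le M(b/N)^i$, and the final archive has $|Y|\le N(\tau+1)$. Hence the final stage makes at most $E|Y|^N\le C_{N,b}(\ln M)^N$ calls in expectation.

Now remove the conditioning. Given the past, each new call is invalid with probability at most $\alpha$. So all calls made are valid with probability at least $1-\alpha T$. On this event, every deleted $x$ has $f(R\cup\{x\})\subseteq Y$, and thus $\max_Xv\le\max_Yv+\delta$. By Lemma 1, the final stage loses at most a further $\rho(N,b)\delta$. $\square$

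Zheng and Allen's experiments use $N=100$ and $b=10$. For these values, Theorems 1 and 5 give loss at most $\Delta$ with probability at least $P^*$ by taking $\delta=\Delta/4$ and $\alpha=(1-P^*)/T$ in every call. The tolerance does not shrink as the search space grows. The exhaustive final stage is impractical at this population size, so the result concerns attainable accuracy only.

## 5 CONCLUSIONS

For a search that may store solutions, the indifference parameters of successive subset selections need not be summable. The least worst-case loss is a multiple of $\delta$ that depends only on $N$ and $b$. Unlike the pairwise case, this multiple is not always 2. It equals 2 only once the population has order $b^2$, it equals 3 over a wide range below that when $b$ is large, and it is unbounded as the discarded fraction tends to zero.

Three gaps remain. The constant in the quadratic threshold is located only between $1/4$ and $2$. For $N=b+1$, the order of $\rho$ lies between $\log b$ and $\log^2b$. Finally, we do not know whether $\rho(2b,b)$, which is $O(\log^*b)$, is bounded.
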